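# Counting by density: a trichotomy for the spectra of Horn theories of finite algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a theory's spectrum gives one-sided tests for several properties used in theory combination. We obtain exact tests for the universal Horn theory and the equational theory of any finite algebra. Such a theory has polylogarithmically many model sizes up to $n$, or between $\exp(c\sqrt{\log n})$ and $n^{o(1)}$ of them, or a model size in $[n,n+n^{1-\delta}]$ for every large $n$. Here $c,\delta>0$ depend on the algebra. The same trichotomy holds for the numbers of solutions of constraint problems over any fixed language on a finite domain. For finite languages, the third case is exactly the #P-complete side of the counting dichotomy of Bulatov and of Dyer and Richerby.

## 1 Introduction

Suppose your solver handles vectors of unspecified width. Their entries come from a finite set, and all operations act entry by entry. Before combining this theory with another, you would like to know which sizes its finite models can have. If you also need to count solutions of constraints over the same finite set, you would like to know whether that is feasible. We show that these two questions are closely tied.

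Toledo and Zohar [19] proposed reading properties of a theory from the natural density of its *spectrum*, the set of sizes of its finite models. Their tests work in one direction. For instance, smoothness and the finite model property force density $1$, but the converse fails. Since the spectrum of a general theory is an arbitrary set of positive integers, a converse needs some restriction on the theory.

We consider theories generated by one finite algebra, with no condition on that algebra. Our main result (Theorem 4) sorts their spectra into three classes of growth. It has two consequences.

- **Density forces regularity.** If, for some $\epsilon>0$ and infinitely many $n$, there are at least $n^\epsilon$ model sizes up to $n$, then for some $\delta>0$ there is a model size in $[n,n+n^{1-\delta}]$ for *every* large $n$.
- **Density determines the complexity of counting.** Fix a finite constraint language on a finite domain, and list the integers that occur as numbers of solutions, forgetting which instance produced which. If the list has $n^{o(1)}$ entries up to $n$, solutions can be counted in polynomial time. Otherwise, counting them is #P-complete.

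The complexity dichotomy itself is due to Bulatov [5] and to Dyer and Richerby [11]. What is new is that their criterion is equivalent to the sparsity of a set of integers. This equivalence needs no complexity assumption.

Section 2 fixes notation. Section 3 states the results, with examples, and Section 4 extends them to spectra of formulas. Section 5 discusses earlier work and open questions. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 First-order logic

A *finite algebra* $A$ is a finite structure over a countable one-sorted signature whose only predicate is equality. We write $k=|A|$. A *subpower* of $A$ is a non-empty subalgebra of some $A^n$, $n\ge1$.

The *Horn theory* $\mathcal T_A$ is axiomatized by the universally quantified implications $s_1=t_1\wedge\dots\wedge s_r=t_r\to s=t$, $r\ge0$, that hold in $A$. The *equational theory* $\mathcal E_A$ keeps only the axioms with $r=0$. The following facts are standard [6].

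- Finitely generated models of either theory are finite.
- Up to isomorphism, the finite models of $\mathcal T_A$ are the subpowers and the one-element algebra.
- Up to isomorphism, the finite models of $\mathcal E_A$ are the quotients $R/\theta$ of subpowers $R$ by congruences $\theta$.

As in [19], $\mathrm{Spec}(\mathcal T)$ is the set of sizes of finite models of $\mathcal T$, and $\mathrm{Spec}(\mathcal T,\phi)$ is the set of sizes of finite $\mathcal T$-interpretations satisfying $\phi$. We write $b/\alpha$ for the class of $b$ under a congruence $\alpha$.

**Definition 1.** $A$ is *uniform* if, in every finite model of $\mathcal E_A$, all classes of any one congruence have the same size. It is *singular* if, in every finite model of $\mathcal E_A$, all congruences $\alpha,\beta$ and elements $b$ satisfy

$$|b/\alpha|\cdot|b/\beta|=|b/(\alpha\wedge\beta)|\cdot|b/(\alpha\vee\beta)|.\tag{1}$$

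The second notion is a form of Bulatov's congruence singularity [5].

### 2.2 Number theory

For a non-empty set $S$ of positive integers, let $S_n=S\cap[1,n]$. Its *natural density*, when the limit exists, and its *upper exponential density* are

$$\mu(S)=\lim_{n\to\infty}\frac{|S_n|}{n},\qquad \dim S=\limsup_{n\to\infty}\frac{\log|S_n|}{\log n}.$$

For $\delta>0$, put $S^{[\delta]}=\{\lfloor s^\delta\rfloor:s\in S\}$.

We say $S$ has *short gaps* if, for some $\delta\in(0,1)$, it meets $[n,n+n^{1-\delta}]$ for all large $n$. In that case $\dim S\ge\delta$.

### 2.3 Theory combination and model counting

If $\mathcal T$ is smooth and has the finite model property, then $\mathrm{Spec}(\mathcal T,\phi)$ is cofinite for every $\mathcal T$-satisfiable quantifier-free $\phi$. We call $\mathcal T$ **nearly smooth** if all these spectra have short gaps.

A **constraint language** $\Gamma$ is a set of relations on a finite set, including equality. A *$\Gamma$-formula* is a conjunction of atoms over $\Gamma$, and $\#\mathrm{CSP}(\Gamma)$ is the problem of counting its solutions. Let $\mathrm{Sol}(\Gamma)$ be the set of positive integers that occur as such counts. It is closed under multiplication. A relation is *pp-definable* if it is a projection of the solution set of a $\Gamma$-formula.

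We say $\Gamma$ **matches** $A$ if its non-empty pp-definable relations are exactly the subpowers of $A$. Every $A$ is matched by the set of all its subpowers. Every $\Gamma$ matches the algebra of all operations preserving its relations [2, 12]. For a matching pair,

$$\mathrm{Sol}(\Gamma)\subseteq\mathrm{Spec}(\mathcal T_A)\subseteq\mathrm{Spec}(\mathcal E_A).$$

## 3 Model counting and density

Throughout, $A$ is a finite algebra and $\Gamma$ matches $A$. We prove lower bounds for the smallest of the three sets above, and upper bounds for the largest.

### 3.1 Sufficient conditions

We begin with two conditions that produce many model sizes.

**Theorem 1.** *If $A$ is not singular, then $\mathrm{Sol}(\Gamma)$ has short gaps.*

*Proof (sketch).* A failure of (1) yields two operations on formulas that generate exponentially many non-proportional vectors of solution counts. From these we build random solution counts whose logarithms contain a product of independent random variables. Bourgain's sum-product estimate bounds their Fourier transforms. Convolving over a geometric sequence of scales makes the logarithms exponentially dense. ∎

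*Example 1.* Let $\Gamma$ consist of equality and disequality on three elements. The matrix of disequality has non-proportional rows with overlapping supports, so $A$ is not singular (Lemma 3). Hence, for some $\delta>0$ and all large $n$, there is a graph whose number of proper 3-colourings lies in $[n,n+n^{1-\delta}]$.

The next example shows that $\delta$ must depend on $A$, and that natural density alone cannot detect this case.

*Example 2.* For $d\ge2$, give $A=\{0,1\}^d$ two operations: the cyclic shift of coordinates, and the $d$-ary operation that takes its $i$-th coordinate from its $i$-th argument. After regrouping coordinates, the subpowers are the sets $X^d$ with $\emptyset\ne X\subseteq\{0,1\}^n$. So $\mathrm{Spec}(\mathcal T_A)$ is the set of $d$-th powers. It has short gaps, natural density $0$ and exponential density $1/d$.

**Theorem 2.** *If $A$ is not uniform, there is $c>0$ such that $|\mathrm{Sol}(\Gamma)_n|\ge\exp(c\sqrt{\log n})$ for all large $n$.*

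*Example 3.* Let $\Gamma$ consist of equality and the equivalence relation with classes $\{0\}$ and $\{1,2\}$. This relation is a congruence of $A$, so $A$ is not uniform. The solution counts are the products of numbers $1+2^j$ with $j\ge1$. Counting integer partitions gives $|\mathrm{Sol}(\Gamma)_n|\le\exp(O(\sqrt{\log n}))$, so Theorem 2 is sharp up to the value of $c$.

### 3.2 Necessary conditions

Both hypotheses are also necessary.

**Theorem 3.** *Let $S=\mathrm{Spec}(\mathcal E_A)$.*

1. *If $A$ is uniform, then $|S_n|\le(1+\log_2n)^k$.*
2. *If $A$ is singular, then $|S_n|=n^{o(1)}$.*

*Proof (sketch).* The first item is elementary. For the second, we express the size of any finite model $B$ by a formula of bounded depth and size $O(\log|B|)$. Its gates are products of arbitrary arity and maps from a fixed finite set. Up to reordering the factors of products, there are only subexponentially many such formulas of a given size. ∎

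*Example 4.* The two-element Boolean algebra is uniform. Its Horn theory describes bitwise operations on vectors of unspecified width, and its spectrum is the set of powers of two.

### 3.3 Summary

**Theorem 4.** *Let $A$ be a finite algebra, let $\Gamma$ match $A$, and let $\mathrm{Sol}(\Gamma)\subseteq S\subseteq\mathrm{Spec}(\mathcal E_A)$. Then $A$ belongs to exactly one row of the following table, and all entries of that row hold.*

| Case | $A$ | Growth, for large $n$ | $\dim S$ | $\mu(S^{[\delta]})$, for all small $\delta>0$ | $\#\mathrm{CSP}(\Gamma)$, for finite $\Gamma$ |
|---|---|---|---|---|---|
| I | singular and uniform | $\lvert S_n\rvert\le(\log n)^{O(1)}$ | $0$ | $0$ | polynomial time |
| II | singular, not uniform | $e^{c\sqrt{\log n}}\le\lvert S_n\rvert\le n^{o(1)}$, for some $c>0$ | $0$ | $0$ | polynomial time |
| III | neither | short gaps | positive | $1$ | #P-complete |

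*Proof.* By Theorem 1 and Theorem 3(1), a uniform algebra is singular, so the rows are exhaustive. Theorems 1–3 give the growth and $\dim S$.

In cases I and II, the elements of $S^{[\delta]}$ up to $n$ come from elements of $S$ below $(n+1)^{1/\delta}$, so there are $n^{o(1)}$ of them. In case III, let $\delta_0$ witness short gaps. Consecutive elements $s<s'$ of $S$ satisfy $s'-s=O(s^{1-\delta_0})$. For $\delta<\delta_0$ this gives $(s')^\delta-s^\delta\to0$, so $S^{[\delta]}$ is cofinite.

The last column follows from Lemma 3 and Theorem A. ∎

Thus the natural density of the rescaled spectrum obeys a zero–one law, and its value gives the complexity of counting. For finite $\Gamma$, this value is computable from $\Gamma$, by Theorem A.

Generation by a finite algebra cannot be dropped.

*Example 5.* Every multiplicative monoid of positive integers is the spectrum of an equational theory [13]. Take the monoid generated by the integers in intervals $[x_i,2x_i]$, with $x_i$ growing fast enough. It has at least $x_i$ elements up to $2x_i$, but only $x_i^{o(1)}$ below $x_i$. It fits no row of the table.

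## 4 Spectra of formulas

Combination properties concern every satisfiable formula, and for Horn theories the trichotomy holds at that level too.

**Theorem 5.** *Let $A$ be a finite algebra.*

1. *For every $\mathcal T_A$-satisfiable quantifier-free $\phi$, the set $\mathrm{Spec}(\mathcal T_A,\phi)$ has one of the three kinds of growth in Theorem 4.*
2. *$\mathcal T_A$ is nearly smooth if and only if $\dim\mathrm{Spec}(\mathcal T_A,\phi)>0$ for every such $\phi$.*
3. *If every subalgebra of $A$ contains a one-element subalgebra, then $\mathcal T_A$ is nearly smooth if and only if $A$ is not singular.*

The hypothesis of item 3 holds for all finite semigroups and lattices. One cannot replace "nearly smooth" by "smooth".

*Example 6.* Let $A=\{0,1\}^2$ with product $(a,b)(c,d)=(a,d)$. The finite models are the rectangles $X\times Y$, so every size occurs and $\mathcal T_A$ is nearly smooth. The spectrum of $xy\ne x\wedge xy\ne y$ is the set of composite numbers, so $\mathcal T_A$ is not smooth.

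## 5 Related work and conclusion

For theories generated by a finite algebra, density characterizes the counting dichotomy, and for their Horn theories it characterizes near smoothness.

### 5.1 Related work

*Theory combination.* Testing theories through the density of their spectra is the idea of [19]. Przybocki, Toledo and Zohar [17] characterize which decidable theories can be combined with various standard classes. Our results concern the spectra themselves and do not give a new combination procedure.

*Spectra of equational theories.* The closest algebraic predecessor is McKenzie's theorem [14] that a finitely generated variety whose spectrum involves only finitely many primes has uniform congruences on its finite members. This essentially isolates case I, and the power sums in our proof of Theorem 2 come from that argument. We know of no earlier version of Theorem 1 or Theorem 3(2).

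*Counting constraint satisfaction.* Singularity and block rank one are the criteria of [5, 11]. Interpolation in an exponent is a standard tool there; see also [10]. Our elimination of congruences is related to the algorithm of Cai, Chen and Lu [7], which represents partial sums by products of unary weights. The bounds on depth and size are what turn elimination into a statement about spectra. Commuting averaging operators are familiar from orthogonal designs [18].

*Values of counting functions.* Chan and Pak [9] study the ranges of counting functions in connection with complexity. Exponentially many values are known for numbers of spanning trees [1, 8] and for evaluations of chromatic polynomials [15]. Lemma 4 follows the free-semigroup method of [1, 8]. Those results treat particular counting functions, whereas Theorem 4 classifies all finite-domain languages and also controls gaps. Our use of sum-product estimates for Fourier decay is in the spirit of Bourgain and Dyatlov [4].

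### 5.2 Future work

We give no explicit $\delta$ in Theorem 1. We do not know whether $\dim\mathrm{Sol}(\Gamma)$ is computable from a finite $\Gamma$, or whether $\mathrm{Spec}(\mathcal T_A)$ always has a natural density. The many-sorted setting, raised in [19], is also left open.

## A Useful theorems and lemmas

A non-negative matrix has *block rank one* if any two rows are proportional or have disjoint supports. A language $\Gamma$ is *strongly balanced* if, for every pp-definable relation $R(x,y,z)$ on three non-empty tuples of variables, the matrix $M(x,y)=|\{z:R(x,y,z)\}|$ has block rank one.

**Theorem A** ([5, 11]). *For finite $\Gamma$, the problem $\#\mathrm{CSP}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is strongly balanced, and is #P-complete under Turing reductions otherwise. Strong balance is decidable.*

Write $\mathrm e(x)=\exp(2\pi ix)$.

**Theorem B** (Bourgain [3]; see also [16, Theorem 1.5 and Lemma 3.8]). *For every $s\in(0,1)$ there are an integer $K\ge2$ and reals $\tau,\xi_0>0$ with the following property. Let $|\xi|\ge\xi_0$. Let $\nu$ be a probability measure on $[-1,1]$ with $\nu(J)\le|J|^s$ for every interval $J$ of length $|J|\ge1/|\xi|$. Then*

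$$\Big|\int\mathrm e(\xi x_1\cdots x_K)\,d\nu(x_1)\cdots d\nu(x_K)\Big|\le|\xi|^{-\tau}.$$

Call a function on $\mathbb Z$ *tame* if it is a quotient of two finite sums $\sum_jc_j\lambda_j^t$, with real $c_j$ and $\lambda_j>0$, whose denominator has no integer zero. Tame functions are closed under sums, products, and reciprocals of nowhere-zero functions.

**Lemma 1.** *Let $F:\mathbb Z^p\to\mathbb R$ be tame in each variable when the others are fixed. If $F$ vanishes on all tuples of positive integers, then $F=0$.*

*Proof.* By the Vandermonde determinant, a sum $\sum c_j\lambda_j^t$ with distinct $\lambda_j$ that vanishes for all $t\ge1$ has all $c_j=0$. Apply this to the numerators, one variable at a time. ∎

**Lemma 2.** *Congruences $\alpha,\beta$ of a finite algebra satisfy (1) for all $b$ if and only if the matrix $(|X\cap Y|)$, indexed by $\alpha$-classes $X$ and $\beta$-classes $Y$, has block rank one. In that case*

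$$|X\cap Y|=|X||Y|/|Z|$$

*for all $X,Y$ inside the same $(\alpha\vee\beta)$-class $Z$.*

*Proof.* The classes $Z$ correspond to the connected components of the support of the matrix. If it has block rank one, each component is a matrix of rank one with row sums $|X|$, column sums $|Y|$ and total $|Z|$. This gives the displayed formula, and hence (1).

Conversely, (1) gives the formula whenever $X\cap Y\neq\emptyset$. Summing over the classes $Y$ that meet $X$ shows that they exhaust $Z$. So the formula holds throughout $Z$. ∎

Consequently, if $A$ is singular, the congruences of each finite model permute, and so form a modular lattice. If $\mathrm{Av}_\alpha$ averages a function over $\alpha$-classes, the formula also gives

$$\mathrm{Av}_\alpha\mathrm{Av}_\beta=\mathrm{Av}_{\alpha\vee\beta}.\tag{2}$$

A *counting function* is given by a $\Gamma$-formula and a tuple $x$ of distinct variables of it. It maps $a$ to the number of solutions with $x=a$. Counting functions are closed under products and under summing out arguments. Every subpower is the support of one, and the sum of all values of a non-zero counting function lies in $\mathrm{Sol}(\Gamma)$. A *counting matrix* is a counting function whose arguments are split into two non-empty tuples.

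**Lemma 3.** *The following are equivalent: (a) $A$ is singular; (b) $\Gamma$ is strongly balanced; (c) every counting matrix has block rank one. Moreover, if every counting function is constant on its support, then $A$ is uniform.*

*Proof.* For (a)⇒(b), apply Lemma 2 to the kernels of the projections of $R$ onto $x$ and $y$. For (b)⇒(c), take the solution set as $R$, duplicating a variable if none is summed out.

Assume (c). Congruences of a finite model $R/\theta$ correspond to congruences $\alpha,\beta\ge\theta$ of the subpower $R$. The relations $\alpha,\beta,\theta$ are themselves subpowers, so they are the supports of counting functions $f,g,h$. For $r,r'\in R$ and integers $s,t$, put

$$M_{s,t}(r,r')=\sum_{z\in r/\alpha\,\cap\,r'/\beta}f(r,z)^s\,g(z,r')^s\Big(\sum_{z'\in z/\theta}h(z,z')^s\Big)^t.$$

The support does not depend on $s,t$. For $s,t\ge1$ this is a counting matrix, up to zero rows and columns. So, for two rows with overlapping supports, all $2\times2$ minors vanish when $s,t\ge1$. By Lemma 1 they vanish at $(s,t)=(0,-1)$. But $M_{0,-1}(r,r')$ is the number of $\theta$-classes in $r/\alpha\cap r'/\beta$. Lemma 2 now gives (1) in $R/\theta$.

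Under the last hypothesis of the lemma, $f$ is constant on $\alpha$, and $r\mapsto\sum_zf(r,z)$ is constant on $R$. Hence all $\alpha$-classes have the same size. The same holds for $\theta$, and therefore for the congruence $\alpha/\theta$ of $R/\theta$. ∎

## B Proof of Theorem 1

Call a set $G$ of vectors of positive integers, all of the same length, *rich* if:

- it is closed under coordinatewise products; and
- for some $c>0$ and all large $t$, it has at least $e^{ct}$ pairwise non-proportional members with entries at most $e^t$.

Theorem 1 follows from the next two lemmas, with $S=\mathrm{Sol}(\Gamma)$.

**Lemma 4.** *If $A$ is not singular, there is a rich set all of whose members have coordinate sum in $\mathrm{Sol}(\Gamma)$.*

*Proof.* By Lemma 3, some counting matrix $M$ has two non-proportional rows with overlapping supports. Let $N$ be a sufficiently high power of $MM^{\mathsf T}$. Apart from zero rows and columns, $N$ is block diagonal with entrywise positive, positive semidefinite blocks. The block $P$ containing the two rows has rank at least $2$.

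Let $G$ consist of the counting matrices with the same support as $N$, viewed as vectors on that support. It is closed under the entrywise product $\circ$ and under matrix products.

Let $U$ be the column space of $P$, and let $p$ be its positive Perron eigenvector. For an index $x$ of $P$, let $\Delta_x$ be the diagonal matrix whose diagonal is column $x$ of $P$.

We claim that $P\Delta_xp$ is not proportional to $p$ for some $x$. Otherwise, by linearity, $P(v\circ p)\in\mathbb Rp$ for all $v\in U$. Choose an eigenvector $v\perp p$ with eigenvalue $\lambda>0$. Then

$$0=v^{\mathsf T}P(v\circ p)=\lambda\sum_yv_y^2p_y>0,$$

a contradiction.

Fix such an $x$ and put $Q=P\Delta_x$. Both $P$ and $Q$ map $U$ injectively into itself. For $Q$, note that $Qv=0$ gives $\Delta_xv\perp U$. For $v\in U$ this implies $v^{\mathsf T}\Delta_xv=0$, so $v=0$.

Among directions of positive vectors, choose a neighbourhood $\Omega$ of the direction of $p$ with $\Omega\cap Q\Omega=\emptyset$. By Perron–Frobenius, some power $P^r$ maps every positive direction into $\Omega$. The maps $F_0=P^r$ and $F_1=QP^r$ are then injective on the positive directions in $U$, and have disjoint images. Hence the $2^j$ words of length $j$ in $F_0,F_1$ send column $x$ of $P$ to pairwise non-proportional vectors.

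Define operations on $G$ by

$$\Phi_0(X)=N^rX,\qquad\Phi_1(X)=N\big(N\circ(N^rX)\big).$$

They act on column $x$ as $F_0$ and $F_1$. Applying words of length $j$ to $N$ gives $2^j$ non-proportional members of $G$, with entries $e^{O(j)}$. ∎

**Lemma 5.** *Let $S$ be a multiplicatively closed set of positive integers containing the coordinate sum of every member of a rich set $G$. Then $S$ has short gaps.*

*Proof.* Merge coordinates that agree on all of $G$. The sums become $\sum_{l=1}^dm_lv_l$, with $d\ge2$ and positive integers $m_l$.

Some $f\in G$ has distinct coordinates. Indeed, choose finitely many members that separate all pairs of coordinates, and consider products of their positive powers. The exponent tuples that give two equal coordinates lie in finitely many hyperplanes.

Order the coordinates so that $f_1>\dots>f_d$. Put $q_l=f_l/f_1$ and $q=\max_lf_{l+1}/f_l<1$. We may assume that the constant $c$ of richness is at most $1$. Set $b=c/d$ and $s=b/6$, and take $K,\tau$ from Theorem B. The set $L=\{\log u:u\in S\}$ is closed under addition.

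**Step 1.** *There is $a>0$ such that, for every large $T$, some probability measure $\lambda_T$ on $L\cap[0,O(T)]$ satisfies*

$$|\widehat{\lambda_T}(\xi)|\le e^{-aT}\qquad\text{for }e^T\le|\xi|\le e^{(1+a)T}.$$

Let $t=\epsilon T$, with $\epsilon>0$ a small constant to be fixed below. Implied constants in this step do not depend on $\epsilon$, and $T$ is large in terms of $\epsilon$.

Take $e^{ct}$ non-proportional members of $G$ with entries at most $e^t$, and put $r_l(v)=v_l/v_1$. Sort these vectors successively by $r_2,\dots,r_d$. At some stage there must be at least $e^{bt}$ branches. So there are $j\ge2$ and a set $W$ of at least $e^{bt}$ of the vectors that agree on $r_1,\dots,r_{j-1}$ and have distinct values of $r_j$. These values form an $e^{-2t}$-separated set $Y\subseteq[0,e^t]$.

Choose a closed interval $I$, of length $\ell\ge e^{-2t}$, that maximizes $|Y\cap I|/\ell^s$. Comparison with $[0,e^t]$ gives $\ell\le e^t$ and

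$$|Y\cap I|\ge e^{bt-3st}=e^{bt/2}.$$

By separation, $\ell\ge e^{bt/3-2t}$.

Let $y_i,y_i'$, for $1\le i\le K$, be independent and uniform on $Y\cap I$. Conditioning on $y_i'$ and using the maximality of $I$, we see that $(y_i-y_i')/\ell$ falls in any interval $J$ of length at least $e^{-bt/3}$ with probability at most $|J|^s$.

Let $\chi$ be any function of modulus $1$, and suppose $e^{bt/6}\le|\zeta|\ell^K\le e^{bt/3}$. Applying Cauchy–Schwarz once in each variable, and then Theorem B, gives

$$\Big|\mathbb E\,\mathrm e(\zeta y_1\cdots y_K)\prod_i\chi(y_i)\Big|^{2^K}\le\mathbb E\,\mathrm e\Big(\zeta\prod_i(y_i-y_i')\Big)\le e^{-\tau bt/6}.\tag{3}$$

The factors $\chi$ cancel because $K\ge2$.

Let $h$ be the largest integer with

$$e^T(m_j/m_1)\,q_j^h\,\ell^K\ge2e^{bt/6}.$$

Then $q_j^h=e^{-T+O(t)}$. For small $\epsilon$, the integer $h$ therefore lies between two positive multiples of $T$ that do not depend on $\epsilon$. Fix $\epsilon$ so small that the two terms of the form $q^he^{O(t)}$ below are exponentially small in $T$.

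Let $v^{(i)}\in W$ be the vector with $r_j(v^{(i)})=y_i$. Define the random integer

$$Z=\sum_lm_lf_l^h\,v^{(1)}_l\cdots v^{(K)}_l\in S.$$

Then $\log Z=O(T)$, and

$$Z=f_1^h\prod_iv_1^{(i)}\cdot\Big(C+m_jq_j^h\,y_1\cdots y_K+O(q_j^hq^he^{Kt})\Big).$$

Here $C$ collects the terms with $l<j$. It is not random, by the choice of $W$. Also $m_1\le C\le m_1+O(q^he^{Kt})\le2m_1$. With $\kappa=m_jq_j^h/C$, we get

$$\log Z=\log(Cf_1^h)+\sum_i\log v_1^{(i)}+\kappa\,y_1\cdots y_K+O(q_j^hq^he^{2Kt}).$$

Suppose $e^T\le|\xi|\le e^{T+bt/7}$. By the choice of $h$, the number $\zeta=\xi\kappa$ lies in the range of (3). The last error term, multiplied by $|\xi|$, is at most $q^he^{O(t)}$. Since $v_1^{(i)}$ is determined by $y_i$, we may take $\chi(y_i)=\mathrm e(\xi\log v_1^{(i)})$ in (3). It follows that $|\mathbb E\,\mathrm e(\xi\log Z)|$ is exponentially small in $T$. Take $\lambda_T$ to be the law of $\log Z$, and take $a\le b\epsilon/7$ small enough.

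**Step 2.** *There are $c_1,C_1>0$ such that, for every large $T$, some closed interval $J_T\subseteq[-1,C_1T]$ of length $c_1/T$ has all its points within $e^{-T/2}$ of $L$.*

Fix a large $T_0$ and put $T_i=(1+a)^iT_0$. Let $\lambda$ be the convolution of $\lceil3(1+a)/a\rceil$ copies of each $\lambda_{T_i}$ with $T_i\le T$. It is supported on $L\cap[0,O(T)]$. By Step 1,

$$|\widehat\lambda(\xi)|\le|\xi|^{-3}\qquad\text{for }e^{T_0}\le|\xi|\le e^T.$$

Fix a smooth probability density $\psi$ supported on $[-1,1]$. Let $g$ be the convolution of $\lambda$ with $e^{T/2}\psi(e^{T/2}x)$. For $|\xi|\ge e^T$,

$$|\widehat g(\xi)|\le|\widehat\psi(e^{-T/2}\xi)|=O\big((e^{-T/2}|\xi|)^{-6}\big)=O(|\xi|^{-3}).$$

Thus $\int|\xi\,\widehat g(\xi)|\,d\xi$, and hence $\sup|g'|$, is bounded independently of $T$.

The function $g$ has integral $1$ and is supported in $[-1,C_1T]$ for a constant $C_1$. It is therefore at least $1/(2C_1T)$ somewhere, and positive on a closed interval of length $c_1/T$. Every point where $g$ is positive lies within $e^{-T/2}$ of $L$.

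**Step 3.** *The distance $D(y)$ from $y$ to $L$ decays exponentially as $y\to\infty$.*

Approximating the endpoints of $J_T$ shows that $L$ contains pairs $u,u+\gamma$ with $\gamma>0$ arbitrarily small. The numbers $ju+i\gamma$, with $j\ge1$ and $0\le i\le j$, lie in $L$ and are $\gamma$-dense on a half-line. So $D(y)\to0$.

Suppose $D\le c_1/(2T)$ on $[y_0,\infty)$, and let $y\ge y_0+C_1T$. The interval $y-J_T$ then contains an element of $L$. Step 2 and closure under addition give $D(y)\le e^{-T/2}$.

Choose $T_*$ so that Step 2 and the inequality $e^{-T/2}\le c_1/(4T)$ hold for all $T\ge T_*$. Choose $y_0$ with $D\le c_1/(2T_*)$ on $[y_0,\infty)$. Applying the preceding paragraph successively with $T=2^iT_*$ gives

$$D\le e^{-T/2}\quad\text{on }[y_0+2C_1T,\infty).$$

Hence $D(y)\le e^{-\delta'y}$ for some $\delta'\in(0,1)$ and all large $y$.

For $0<\delta<\delta'$, the interval $[\log n,\log(n+n^{1-\delta})]$ has length at least $n^{-\delta}/2$. It therefore meets $L$ for all large $n$. ∎

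## C Proof of Theorem 2

By Lemma 3, some counting function $f$ takes two different non-zero values. Let its maximum $\lambda$ be attained $m$ times. For $j\ge1$,

$$u_j=\sum_af(a)^j=m\lambda^j(1+z_j)\in\mathrm{Sol}(\Gamma),$$

where $0<z_{j+1}\le qz_j$ for a constant $q<1$.

Fix $h$ with $z_h\le1$ and $q^h\le1/4$, and put $x_i=\log(1+z_{ih})$. Since $z/2\le\log(1+z)\le z$ on $[0,1]$, we have $0<x_{i+1}\le x_i/2$. So different finite sets $J$ have different sums $\sum_{i\in J}x_i$.

At least $2^t/(t+1)^3$ subsets $J\subseteq\{1,\dots,t\}$ share the same size and the same sum of elements. For these sets, the products

$$\prod_{i\in J}u_{ih}=m^{|J|}\,\lambda^{h\sum_{i\in J}i}\exp\Big(\sum_{i\in J}x_i\Big)$$

are distinct. They lie in $\mathrm{Sol}(\Gamma)$ and are at most $e^{O(t^2)}$. Take $t$ to be a small multiple of $\sqrt{\log n}$. ∎

## D Proof of Theorem 3

Let $B=R/\theta$, where $R$ is a subpower of $A$.

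For item 1, let $R_i$ be the projection of $R$ onto its first $i$ coordinates. By uniformity, the fibres of $R_{i+1}\to R_i$ have a common size, which is at most $k$. So all prime factors of $|R|$ are at most $k$. By uniformity again, $|B|$ divides $|R|$. At most $(1+\log_2n)^k$ integers up to $n$ have only such prime factors.

For item 2, assume from now on that $A$ is singular.

### Admissible weights

A *weight* is a positive function on $R$. It is *$\alpha$-invariant* if it is constant on $\alpha$-classes. For a congruence $\alpha$ of $R$, put

$$(\sigma_\alpha w)(b)=\sum_{b'\in b/\alpha}w(b').$$

A weight is *admissible* if it is obtained from the constant $1$ by products, reciprocals and the operators $\sigma_\alpha$.

**Lemma 6.** *Every admissible $w$ satisfies $\sigma_\alpha w\cdot\sigma_\beta w=\sigma_{\alpha\wedge\beta}w\cdot\sigma_{\alpha\vee\beta}w$.*

*Proof.* Suppose first that no reciprocal is used. Then $w(b)=|\pi^{-1}(b)|$ for a surjective homomorphism $\pi:C\to R$ from a finite model $C$ of $\mathcal E_A$. This follows by induction:

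- for $1$, use the identity;
- for a product, use $\{(c,c'):\pi(c)=\pi'(c')\}$;
- for $\sigma_\alpha w$, use $\{(c,b):(\pi(c),b)\in\alpha\}$, projected onto $b$.

Taking preimages under $\pi$ preserves meets and joins of congruences. So the required identity is (1) in $C$.

In general, replace the $i$-th reciprocal in an expression for $w$ by the $t_i$-th power. The identity holds when all $t_i$ are positive. At each point of $R$, both sides are tame in each $t_i$, because all intermediate weights are positive. Lemma 1 gives the identity when all $t_i=-1$. ∎

For $\alpha\le\beta$ and $\alpha$-invariant $w$, put

$$\Sigma_\alpha^\beta w=\sigma_\beta(w/\sigma_\alpha1).$$

This sums $w$ over the $\alpha$-classes inside a $\beta$-class, with one term per class. It preserves admissibility. If $\eta=\alpha\wedge\beta$ and $w$ is admissible and $\eta$-invariant, Lemma 6 applied to $w/\sigma_\eta1$ gives

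$$w=\Sigma_\eta^\alpha w\cdot\Sigma_\eta^\beta w\cdot\big(\Sigma_\eta^{\alpha\vee\beta}w\big)^{-1}.\tag{4}$$

Write $\eta^*$ for the least congruence strictly above $\eta$, when there is one.

**Lemma 7.** *Suppose $\eta^*$ exists, $\alpha\wedge\beta\le\eta$, and $\alpha,\beta\not\le\eta$. Then every admissible $\eta$-invariant weight $w$ is $\eta^*$-invariant.*

*Proof.* The weight is $(\alpha\wedge\beta)$-invariant. By (4), $\log w=f+g$, with $f$ being $\alpha$-invariant and $g$ being $\beta$-invariant. By (2),

$$\log w=\mathrm{Av}_\eta\log w=\mathrm{Av}_{\eta\vee\alpha}f+\mathrm{Av}_{\eta\vee\beta}g.$$

Both joins contain $\eta^*$. ∎

### A chain of congruences

List all congruences of $R$ with at most $k$ classes as $\eta_1,\dots,\eta_m$, in order of non-increasing number of classes. Every congruence strictly above $\eta_i$ appears later in the list. Put

$$\rho_i=\bigwedge_{j\ge i}\eta_j,\qquad\gamma_i=\theta\vee\rho_i.$$

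The list contains the kernels of the coordinate projections, so $\gamma_1=\theta$. Also, $\gamma_m=\eta_m$ is the full relation. We distinguish three kinds of indices $i<m$.

*Active indices* are those with $\gamma_i\ne\gamma_{i+1}$. For these, $\rho_{i+1}\not\le\eta_i$. Every congruence strictly above $\eta_i$ contains $\rho_{i+1}$, so $\eta_i^*$ exists and equals $\eta_i\vee\rho_{i+1}$. By modularity, $\rho_{i+1}$ covers $\rho_i=\eta_i\wedge\rho_{i+1}$. Since $\rho_{i+1}\not\le\gamma_i$, we obtain

$$\gamma_i\wedge\rho_{i+1}=\rho_i,\qquad\gamma_i\vee\rho_{i+1}=\gamma_{i+1}.$$

Congruences permute, so for each $b$, inclusion maps the $\rho_i$-classes in $b/\rho_{i+1}$ bijectively onto the $\eta_i$-classes in $b/\eta_i^*$. It also maps them bijectively onto the $\gamma_i$-classes in $b/\gamma_{i+1}$. Thus, for $w$ invariant under both $\eta_i$ and $\gamma_i$,

$$\Sigma_{\gamma_i}^{\gamma_{i+1}}w=\Sigma_{\eta_i}^{\eta_i^*}w.\tag{5}$$

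The left side is $\theta$-invariant and the right side is $\eta_i^*$-invariant. So this weight is $(\theta\vee\eta_i^*)$-invariant.

*Split indices* are the inactive ones with $\eta_i\ge\theta$ and $\eta_i=\alpha\wedge\beta$ for some $\alpha,\beta>\eta_i$.

*Flat indices* are the other inactive ones with $\eta_i\ge\theta$. For these, $\eta_i^*$ exists, and $\rho_{i+1}\le\gamma_{i+1}=\gamma_i\le\eta_i$. Let $j$ be largest with $\rho_j\le\eta_i$, so that $i<j<m$. Then $\eta_j\wedge\rho_{j+1}\le\eta_i$. We have $\rho_{j+1}\not\le\eta_i$ by the choice of $j$, and $\eta_j\not\le\eta_i$ by the order of the list. By Lemma 7, every admissible $\eta_i$-invariant weight is $\eta_i^*$-invariant.

Let $\ell$ be the number of active indices.

**Lemma 8.** *There is $p_k>0$, depending only on $k$, such that $|B|\ge2^{p_k\ell}$.*

*Proof.* Put $f_i=\Sigma_{\gamma_i}^{\gamma_{i+1}}1$ and

$$\nu=\frac1{\sigma_\theta1\cdot f_1\cdots f_{m-1}}.$$

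This weight is admissible, and induction gives $\sigma_{\gamma_i}\nu=1/(f_i\cdots f_{m-1})$. So $\nu$ is a probability distribution on $R$ under which the $\gamma_i$-classes inside any $\gamma_{i+1}$-class are equally likely.

Set $p_1=1$ and $p_s=p_{s-1}^2/k$. We show by induction on $s$ that, if $\eta_i\ge\theta$ has at most $s$ classes, each class has probability at least $p_s$. The case $i=m$ is immediate.

If $i$ is split, Lemma 6 gives $\nu(b/\eta_i)\ge\nu(b/\alpha)\,\nu(b/\beta)\ge p_{s-1}^2$.

In the other two cases, the $\eta_i$-classes inside an $\eta_i^*$-class are equally likely. For flat $i$, this holds because $\sigma_{\eta_i}\nu$ is admissible and $\eta_i$-invariant. For active $i$, the assumption $\eta_i\ge\theta$ gives $\gamma_i\le\eta_i$ and $\gamma_{i+1}\le\eta_i^*$. By the bijections above, each $\gamma_{i+1}$-class has exactly one of its equally likely $\gamma_i$-classes in each $\eta_i$-class of the surrounding $\eta_i^*$-class. In both cases $\nu(b/\eta_i)\ge p_{s-1}/k$, which completes the induction.

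For every active $i$, the weight $f_i$ is at least $2$ somewhere, and it is $(\theta\vee\eta_i^*)$-invariant by (5). So $f_i\ge2$ with probability at least $p_k$. Jensen's inequality gives

$$|B|=\mathbb E_\nu[f_1\cdots f_{m-1}]\ge2^{p_k\ell}.\qquad∎$$

### A formula of bounded depth

**Lemma 9.** *There is a finite set of labels, depending only on $k$, such that $|B|$ is determined by the isomorphism type of a labelled rooted tree with depth less than $k$ and at most $1+k3^k\ell$ nodes.*

*Proof.* Attach a weight $w_j$ to each $\eta_j$, initially $1$. To *send* a factor to $\eta_j$ is to multiply $w_j$ by it. We only send admissible $\eta_j$-invariant factors, and only when $\eta_j\ge\theta$.

We process $i=1,\dots,m-1$. Before step $i$ we maintain

$$|B|=\sum_{X\in R/\gamma_i}\ \prod_{j\ge i}w_j(X).\tag{6}$$

This is meaningful because each $w_j$ with $j\ge i$ is $\gamma_i$-invariant. It holds for $i=1$. If $i$ is inactive and has received no factor, we do nothing. Otherwise:

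- If $i$ is active, send $\Sigma_{\eta_i}^{\eta_i^*}w_i$ to $\theta\vee\eta_i^*$. Grouping (6) by $\gamma_{i+1}$-classes and using (5) gives (6) for $i+1$.
- If $i$ is split, send the three factors of $w_i$ in (4) to $\alpha$, $\beta$ and $\alpha\vee\beta$.
- If $i$ is flat, send $w_i$ to $\eta_i^*$.

The last two moves preserve (6) because $\gamma_i=\gamma_{i+1}$. At the end, $w_m$ is the constant $|B|$.

Number the classes of each $\eta_j$, so that $w_j$ becomes a vector of length at most $k$. Each entry of a factor sent from $i$ is a sum of some entries of $w_i$, or the reciprocal of such a sum. So the factor is the image of $w_i$ under a map from a finite set depending only on $k$. These maps, with their dimensions, are the labels.

Draw an arrow from sender to receiver for each factor. Unfold this graph into the tree of paths ending at $m$, and label each non-root node by the map on its first arrow. The weight at a node is the coordinatewise product of its children's weights, each transformed by the child's label. An empty product is the all-ones vector. So the isomorphism type of the tree determines $|B|$.

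The number of classes strictly decreases along each arrow, so the depth is less than $k$. Every non-root leaf is a path from an index that sent a factor and received none, and such an index is active. Each index sends at most three factors, so at most $3^k$ paths lead from it to $m$. This gives the bound on the number of nodes. ∎

### Counting the trees

Let $\Lambda$ be the number of labels. Let $F_h(z)=\sum_\tau z^{|\tau|}$, where $\tau$ ranges over isomorphism types of labelled rooted trees of depth at most $h$, and $|\tau|$ is the number of nodes. Then $F_0(z)=z$ and

$$F_{h+1}(z)=z\prod_{\operatorname{depth}(\tau)\le h}\big(1-z^{|\tau|}\big)^{-\Lambda}.$$

By induction, every $F_h$ converges for $0<z<1$. So the number of trees of depth less than $k$ with at most $N$ nodes is at most $F_{k-1}(z)z^{-N}$ for every such $z$, and is therefore $e^{o(N)}$.

By Lemmas 8 and 9, every element of $\mathrm{Spec}(\mathcal E_A)$ up to $n$ is determined by such a tree with $O(\log n)$ nodes. Hence there are $n^{o(1)}$ such elements. ∎

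## E Proof of Theorem 5

Suppose first that $\phi$ is a satisfiable conjunction of literals. It is satisfied in a finite model, namely the subalgebra generated by a satisfying assignment. Let $P$ be the set of assignments of its variables into $A$ that satisfy its equations. If $P$ is empty, no subpower satisfies $\phi$, and the spectrum is $\{1\}$.

Otherwise, regard the variables of $\phi$ as new constants, and form the finite algebra

$$A_\phi=\prod_{a\in P}(A,a).$$

A subpower of $A$ with an assignment satisfying $\phi$ is a subalgebra of a product of algebras $(A,a)$ with $a\in P$. Each of these is a quotient of $A_\phi$. Therefore

$$\mathrm{Spec}(\mathcal T_A,\phi)\subseteq\mathrm{Spec}(\mathcal E_{A_\phi}).$$

Since $\phi$ is satisfiable, each of its disequations holds at some $a\in P$. So the constants satisfy $\phi$ in $A_\phi$, and in every subpower of $A_\phi$. These subpowers are also subpowers of $A$. If $\Gamma_\phi$ is the set of all of them, then

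$$\mathrm{Sol}(\Gamma_\phi)\subseteq\mathrm{Spec}(\mathcal T_A,\phi).$$

Theorem 4, applied to $A_\phi$, gives item 1 for $\phi$.

For a general $\phi$, pass to disjunctive normal form. The spectrum is a finite union of the spectra just treated, and has the highest kind of growth among them. This proves item 1. Item 2 follows, because among the three kinds of growth, positive $\dim$ is equivalent to short gaps.

For item 3, take a minimal subalgebra of a subpower. Its coordinate projections are minimal subalgebras of $A$, hence singletons. So every finite model $C$ of $\mathcal T_A$ has a one-element subalgebra. If a finite model $B$ satisfies $\phi$, then $B$ embeds in $B\times C$, and so

$$|B|\cdot\mathrm{Spec}(\mathcal T_A)\subseteq\mathrm{Spec}(\mathcal T_A,\phi)\subseteq\mathrm{Spec}(\mathcal T_A).$$

Thus every satisfiable $\phi$ has a spectrum of the same exponential density as $\mathrm{Spec}(\mathcal T_A)$. Item 2 and Theorem 4 finish the proof. ∎
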